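# Tight Coresets for (k,l)-Center Clustering under the Fréchet Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

In the $(k,l)$-Center problem, $n$ polygonal curves with at most $m$ vertices each are to be covered by $k$ Fréchet balls of minimum radius, whose centers have at most $l$ vertices. The known $\varepsilon$-coreset for this objective, due to Rohde, has size exponential in $m$. Its construction fails unless the ratio $\lambda$ between the diameter of the curves and the optimal radius is small.

For fixed $k$, $l$ and dimension $d$, we give a construction that always succeeds and has size $O((\lambda^k+\log(1/\varepsilon))\,\varepsilon^{-dlk})$, independent of $n$ and $m$. For $d\ge2$, $l\ge 6$ and large enough $m$, the exponent of $\lambda$ is optimal, and the exponent of $1/\varepsilon$ is optimal up to a factor $1+O(1/l)$. We also determine the optimal exponent of $\lambda$ for every fixed $m$ when $d\ge 2$ and $l\ge5$. In particular, coresets of sublinear size do not always exist in the plane. On the line, $\lambda$ can be eliminated: for fixed $\varepsilon<1/2$ and $l\ge 4$, keeping $\Theta(m^k)$ input-curves is sufficient and sometimes necessary.

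# 1 Introduction

A coreset replaces a large input by a small one on which every candidate solution has almost the same cost. For $k$-center clustering of points in fixed dimension this is easy: one lays a grid over an approximate clustering and keeps one point per cell. For curves the same recipe keeps one curve per sequence of cells, so its size grows exponentially with the number of vertices.

**The objects and the objective.** We study polygonal curves in $\mathbb R^d$ under the continuous Fréchet distance. Input-curves have at most $m$ vertices and center-curves at most $l$. The cost of $k$ centers is the largest distance from an input-curve to its nearest center. The *aspect ratio* of an input $T$ with optimal cost $\operatorname{opt}(T)>0$ is
$$\lambda=\max\Big\{1,\ \max_{\tau\in T}\frac{\operatorname{diam}(\tau)}{\operatorname{opt}(T)}\Big\}.$$

**The approach.** We show that whenever an input-curve is far from a center, one short piece of the center certifies this. A short piece has only $O(\lambda)$ essentially different locations. Each of the $k$ centers therefore contributes a single factor $\lambda$, however many vertices it has.

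**Conventions.** As in [18], $k\ge1$, $l\ge2$ and $d\ge1$ are fixed, and hidden constants may depend on them. All algorithms are deterministic and run on a real RAM. The algorithm of Theorem 4 also uses the floor function. A *subset coreset* is a coreset that consists of input-curves.

## 1.1 Main Results

Rohde [18, Theorem 2] constructs $\varepsilon$-coresets of size
$$O\big(2^{3m}\sqrt n\; l^{12d^2m}\,\varepsilon^{-dm}+2^mm^m\big)$$
under a condition that amounts to $\lambda=O(n^{1/(2m)})$. Our main result removes both the condition and the dependence on $m$.

**Theorem 1.** *Given $n$ curves in $\mathbb R^d$ with at most $m$ vertices each and $\varepsilon\in(0,1)$, one can compute a subset $\varepsilon$-coreset for $(k,l)$-Center of size $O(s)$, where*
$$s=\big(\lambda^k+\log(1/\varepsilon)\big)\,\varepsilon^{-dlk},$$
*in time $O(nms\log(2/\varepsilon)+nm\log m+m^3\log m)$.*

For curves with fewer than $2k+2$ vertices the exponent of $\lambda$ can be lowered.

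**Theorem 2.** *For fixed $m\ge 2$ and $\varepsilon\in(0,1)$, one can compute a subset $\varepsilon$-coreset of size $O(s)$, where $s=\lambda^{\lfloor m/2\rfloor-1}\log^{m+l}(2\lambda)$, in time $O(ns)$.*

We complement these bounds by lower bounds. They also cover coresets made of arbitrary curves with at most $m$ vertices, which the definition in [18] permits.

**Theorem 3.** *Let $d\ge2$ and let $\lambda$ be sufficiently large. Consider any of the following cases.*

- *(a) $l\ge5$, $m\ge4$, $\varepsilon\le1/6$ and $s=\lambda^{\min\{k,\lfloor m/2\rfloor-1\}}$.*
- *(b) $l\ge4$, $m\ge3k+2$, $\varepsilon\le1/6$ and $s=\lambda^k$.*
- *(c) $l\ge6$, $m\ge4dkl$, $\varepsilon\le1/300$ and $s=\lambda^k\varepsilon^{-(d(l-5)-1)k}$.*

*Then there is an input of aspect ratio at most $\lambda$ whose subset $\varepsilon$-coresets all have size $\Omega(s)$. For fixed $m$, there is also one whose $\varepsilon$-coresets all have size $\Omega(s/\log s)$.*

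Thus, for $d\ge2$, $l\ge5$, fixed $m$ and fixed $\varepsilon\le 1/6$, the optimal exponent of $\lambda$ is exactly $\min\{k,\lfloor m/2\rfloor-1\}$. For $m\ge2k+2$ the optimal size of a subset coreset is $\Theta(\lambda^k)$. Time series behave differently.

**Theorem 4.** *For $d=1$, one can compute a subset $\varepsilon$-coreset of size $O(s)$, where $s=m^k\varepsilon^{-lk-1}\log(2/\varepsilon)$, in time $O(nms+m^3\log m)$. For $l\ge4$ and $\varepsilon<1/2$, some inputs require subset coresets of size $\Omega(m^k)$.*

## 1.2 Related Work

The closest work is Rohde's thesis [18], summarized by Buchin and Rohde [8]. It covers approximate centers by grids and merges input-curves whose vertices fall into the same cells. We also start from an approximate clustering, and Theorem 2 uses the same merging principle with a sharper count. We know of no later improvement of the center bound of [18]. Buchin, Driemel and Rohde [7] ask whether the continuous Fréchet distance is "$g$-coverable", and note that this would give sublinear $(k,l)$-Center coresets. Theorem 3 rules out such coresets for general inputs in dimension $d\ge2$.

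Later work on coresets for curves concerns the median objective. Cohen-Addad et al. [9] obtain size $\tilde O(kdl\varepsilon^{-2}\log m)$, and Munteanu et al. [17] give a further construction based on dimension reduction. These results estimate a sum by sampling and do not preserve a maximum.

The $(k,l)$-Center problem is due to Driemel, Krivošija and Sohler [11]. Buchin et al. [6] give the approximation algorithm that we use. Their hardness proofs encode subsequence relations by curves, and the gadget in Lemma 10 is in that spirit.

Several other ingredients have precedents. Precomputing answers for all grid curves near an input is a standard idea in near-neighbor search, see Filtser, Filtser and Katz [13]. Conradi, Driemel and Kolbe [10] bound covering numbers of Fréchet balls in terms of edge lengths. Discretizing whole centers in this manner would give an exponent of $\lambda$ of order $kl$, whereas ours is $k$. Our lower bounds are comatchings, the obstruction to center coresets studied in graph metrics by Bourneuf and Pilipczuk [3] and by Kluk et al. [15]. For time series we use Monien's branching for representative families [16], which is related to Bollobás' set-pair inequality [2]. We also use a property of approximately monotone curves from Bringmann et al. [4], for which we include a proof (Lemma 20).

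# 2 Preliminaries

## 2.1 Curves and the Fréchet Distance

Let $\Delta_m$ be the set of polygonal curves in $\mathbb R^d$ with at most $m$ vertices. Consecutive vertices may coincide. We write $\tau[u,v]$ for a subcurve and $\operatorname{len}(\tau)$ for the length.

A *matching* of $\tau\colon[a,b]\to\mathbb R^d$ and $\sigma\colon[a',b']\to\mathbb R^d$ is a path from $(a,a')$ to $(b,b')$ that is non-decreasing in both coordinates. Its *width* is the maximum of $\|\tau(t)-\sigma(y)\|$ over its points $(t,y)$. The *Fréchet distance* $d_F(\tau,\sigma)$ is the minimum width of a matching. It is a pseudometric, and moving every vertex of a curve by at most $\eta$ changes the curve by at most $\eta$.

**Theorem 5** (Alt and Godau [1]). *For $\tau\in\Delta_m$ and $\sigma\in\Delta_l$, an optimal matching can be computed in time $O(m\log m)$. Whether $d_F(\tau,\sigma)\le\rho$ can be decided in time $O(m)$.*

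The decision procedure propagates reachability through the free space diagram. Starting it from a part of the lower boundary, one decides in the same time whether some subcurve $\tau[u,v]$ with $u$ in a given interval is within $\rho$ of $\sigma$. Here $v$ may be free or required to be the end of $\tau$.

**Theorem 6** (Driemel et al. [12], see also [5]). *The Fréchet balls with centers in $\Delta_m$ form a set system on $\Delta_l$ whose VC-dimension is bounded by a function of $d$, $l$ and $m$.*

**Lemma 7.** *If $\alpha,\beta\in\Delta_l$, then $|\operatorname{len}(\alpha)-\operatorname{len}(\beta)|\le2l\,d_F(\alpha,\beta)$.*

*Proof.* An optimal matching assigns to each edge of $\alpha$ a subcurve of $\beta$ whose endpoints are within $d_F(\alpha,\beta)$ of those of the edge. This subcurve is shorter than the edge by at most $2d_F(\alpha,\beta)$. Sum over the edges and use symmetry. ∎

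## 2.2 Clustering and ε-coresets

**Definition 8.** A *center-set* is a non-empty set $C\subset\Delta_l$ with $|C|\le k$. For finite $T\subset\Delta_m$ put
$$d_F(\tau,C)=\min_{c\in C}d_F(\tau,c),\qquad \operatorname{cost}(T,C)=\max_{\tau\in T}d_F(\tau,C),\qquad \operatorname{opt}(T)=\inf_C\operatorname{cost}(T,C).$$
A finite non-empty set $S\subset\Delta_m$ is an *$\varepsilon$-coreset* for $T$ if every center-set $C$ satisfies
$$(1-\varepsilon)\operatorname{cost}(T,C)\le\operatorname{cost}(S,C)\le(1+\varepsilon)\operatorname{cost}(T,C).$$

For $S\subseteq T$ the second inequality is automatic. Requiring $|C|=k$ makes no difference, since one can add remote centers.

**Theorem 9** (Buchin et al. [6, Corollary 21]). *A center-set $\hat C$ with $\operatorname{cost}(T,\hat C)\le6\operatorname{opt}(T)$ can be computed in time $O(nm\log m+m^3\log m)$.*

All our algorithms begin by computing $\hat C$ and $r=\operatorname{cost}(T,\hat C)$. Assigning every input-curve to a nearest $\gamma\in\hat C$ yields *clusters* $T_\gamma$, and we discard the empty ones. If $r=0$, one curve per cluster is an exact coreset, so we assume $r>0$.

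Fix a cluster. Parameterize $\gamma$ by arc length on $[0,L]$. For $\tau\in T_\gamma$ we have $\operatorname{diam}(\gamma)\le\operatorname{diam}(\tau)+2r$, and hence
$$L\le3l\lambda r.\tag{1}$$
Parameterize each $\tau\in T_\gamma$ on $[0,1]$ along an optimal matching with $\gamma$, allowing pauses. This gives a continuous non-decreasing surjection $h=h_\tau\colon[0,1]\to[0,L]$ with
$$\|\tau(t)-\gamma(h(t))\|\le r\quad\text{for all }t.\tag{2}$$
By convexity, $\tau$ and $h$ can be taken piecewise linear with $O(m)$ pieces. Center-curves are always parameterized by arc length.

# 3 ε-coresets for the (k,l)-Center Objective

## 3.1 Why the Aspect Ratio Cannot Be Avoided

A long edge offers many places for a small detour. We construct center-curves that detect whether an input-curve makes a given detour at a given place.

*Proof of Theorem 3.* Let $k'=\min\{k,\lfloor m/2\rfloor-1\}$. This equals $k$ in cases (b) and (c). Let $M=\lfloor\lambda/(50k)\rfloor>k$. The *base* is the segment from $0$ to $10(k'M+1)e_1$. Its *sites* are the points $10ie_1$ for $1\le i\le k'M$, and we group them into $k'$ *zones* of $M$ sites.

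All curves follow the base, except for gadgets that lie within distance $2$ of a site. For every *shape* $\xi$ in a finite set $\Xi$ we will define an input gadget and a center gadget. They will have the following properties, for some $A$ with $(1-\varepsilon)A>1+\varepsilon$.

1. Around its site, each gadget can be matched to the base with width at most $1$. The same holds for an input gadget and a center gadget of different shapes at the same site.
2. If an input-curve and a center-curve have gadgets of the same shape at the same site, their distance is at least $A$.
3. If exactly one of two input-curves has a gadget at some site, their distance is at least $0.8$.

Let $X=(\{1,\dots,M\}\times\Xi)^{k'}$. An element $x\in X$ selects a site and a shape in each zone. Let $\tau_x$ carry the $k'$ selected input gadgets. Let $C_x$ consist of $k'$ curves, each carrying one of the selected center gadgets. By properties 1 and 2,
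$$d_F(\tau_x,C_x)\ge A,\qquad d_F(\tau_y,C_x)\le1\quad\text{for }y\ne x.\tag{3}$$
For the second inequality, take the center of a zone in which $x$ and $y$ differ, and match site by site.

Fix a set $X_0$ of $k+1$ elements that select different sites in the first zone. For $X_0\subseteq Y\subseteq X$ let $T_Y=\{\tau_x:x\in Y\}$. Property 3 gives $\operatorname{opt}(T_Y)\ge0.4$, so the aspect ratio is at most $25(kM+1)\le\lambda$. By (3), a subset coreset of $T_X$ contains all $|X|=(M|\Xi|)^{k'}$ curves.

Now let $S$ be any $\varepsilon$-coreset of $T_Y$. By (3), $x\in Y$ holds exactly if $\operatorname{cost}(S,C_x)>1+\varepsilon$. Hence $Y$ is determined by the traces on $\bigcup_xC_x$ of the balls of radius $1+\varepsilon$ around the curves of $S$. By Theorem 6 and the Sauer–Shelah lemma, there are at most $(k|X|+1)^v$ possible traces, where $v$ depends only on $d,l,m$. If every $T_Y$ has a coreset of size at most $s'$, then
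$$2^{|X|-k-1}\le(k|X|+1)^{vs'}.$$
Thus $s'=\Omega(|X|/\log|X|)$.

It remains to give the gadgets. We place the site at the origin.

**Case (a).** There is one shape and $A=\sqrt2$. The input gadget is the *backtrack* with vertices $e_1,-e_1$. The center gadget is the *tent* with vertices $-e_1,e_2,e_1$. Input-curves have $2k'+2$ vertices and centers have $5$.

For property 1, let the base wait at the origin during a backtrack, and match a tent vertically. For property 2, note that the first coordinate never decreases along a curve with tents. So $e_1$ is matched to a point with first coordinate at most $0$, or $-e_1$ is matched to one with first coordinate at least $0$. By symmetry consider the former case, with first coordinate $-t$. The squared distance is $(1+t)^2+(1-t)^2\ge2$ if $t\le1$, and at least $4$ otherwise.

For property 3, an input-curve without a gadget at this site crosses first coordinate $0$ only once. The same alternative then gives distance at least $1$.

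**Case (b).** Exchange the two gadgets. Input-curves have $3k+2$ vertices and centers have $4$. Properties 1 and 2 hold as before, and the apex of a tent gives property 3.

**Case (c)** follows from the next lemma, since $(1-\varepsilon)(1+3\varepsilon)>1+\varepsilon$. ∎

**Lemma 10.** *Let $N=l-5\ge1$ and $\zeta=3\varepsilon\le0.01$. There are gadgets with properties 1–3 for $A=1+\zeta$ and $|\Xi|=\Omega(\varepsilon^{-(dN-1)})$. The resulting centers have $l$ vertices, and the input-curves have at most $4dkl$.*

*Proof.* Let $H=-0.8e_1$ and $p_i=(-1)^i\,0.8e_2$. For $i\le N$ fix a basis $u_{i,1},\dots,u_{i,d}$ of unit vectors within distance $0.01$ of $(H-p_i)/\|H-p_i\|$. Choose a constant $\Gamma$ such that $\|v\|\le\Gamma\max_b|\langle v,u_{i,b}\rangle|$ for all $v$ and $i$. Choose a constant $\nu>0$ with $\Gamma\nu\le0.01$ and $2\Gamma^2dN\nu\le1$.

A shape is a tuple $\xi=(\xi_1,\dots,\xi_N)$ of vectors whose $dN$ *coordinates* $\langle\xi_i,u_{i,b}\rangle$ lie in $3\zeta\mathbb Z\cap[-\nu,\nu]$ and sum to zero. All but one of the coordinates can be chosen freely among the multiples of $3\zeta$ of absolute value at most $\nu/(dN)$. This gives the bound on $|\Xi|$. Put
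$$q_i=p_i+\xi_i,\qquad z_{i,b}=q_i+(1+\zeta)u_{i,b}\quad(i\le N),\qquad q_{N+1}=p_{N+1}.$$

The center gadget has vertices $0,q_1,\dots,q_{N+1},0$. The input gadget starts at $H$ and consists of $N$ rounds. Round $i$ makes straight excursions from $H$ and back to the points
$$z_{i,1},\ \dots,\ z_{i,d},\ p_{i+1},\ p_i,$$
in this order. The very last excursion continues from $p_N$ to $-H$ instead of returning.

Centers have $N+5=l$ vertices, and input-curves have $2+k(2(d+2)N+1)\le4dkl$. Each $z_{i,b}$ is within $0.03$ of the segment $\overline{p_iH}$, so both gadgets lie within $0.83$ of the origin. They can therefore be matched to the base by letting the base wait at the origin. The point $p_1$ gives property 3.

*Equal shapes are far.* The following parts of the input-curve have distance at least $1+\zeta$ from $q_i$.

- The segments from $\pm H$ to $-p_i$, and everything outside this gadget. Their distance from $p_i$ is at least $0.8\sqrt2>1.13$.
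- For $i\le N$, the segments $\overline{Hz_{i,b}}$. Indeed, $\langle z_{i,b}-q_i,u_{i,b}\rangle=1+\zeta$ and $\langle H-q_i,u_{i,b}\rangle\ge0.8\sqrt2\cdot0.99-0.01>1+\zeta$.

Let $t_i$ be the time at which the last excursion of round $i$ begins, and put $t_0=0$ and $t_{N+1}=1$. For each $i\le N+1$, the input-curve stays at distance at least $1+\zeta$ from $q_i$ throughout $[t_{i-1},t_i]$. By induction, a matching of smaller width has to match $q_i$ to a time after $t_i$. This is impossible for $i=N+1$.

*Different shapes are near.* Let the input gadget have shape $\xi$. Let the center gadget have shape $\xi'\ne\xi$ and vertices $q_j'$. The coordinates of $\delta=\xi'-\xi$ sum to zero, so the largest one, say $\mu=\langle\delta_i,u_{i,b}\rangle$, is at least $3\zeta$. All coordinates have absolute value at most $\min\{dN\mu,2\nu\}$. Hence $\|\delta_i\|^2\le\Gamma^2\cdot dN\mu\cdot2\nu\le\mu$, and
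$$\|q_i'-z_{i,b}\|^2=\|\delta_i\|^2-2(1+\zeta)\mu+(1+\zeta)^2\le1+3\zeta-\mu\le1.$$
So the input gadget visits points within distance $1$ of $q_1',\dots,q_{N+1}'$ in the right order. These points are $p_j$ in round $j$ for $j<i$, then $z_{i,b}$, and then $p_{j+1}$ in round $j$ for $i\le j\le N$.

Between these visits the center waits at the origin or at the midpoint of an edge $\overline{q_j'q_{j+1}'}$. The waiting points have norm at most $0.01$, so they are within distance $1$ of the whole input gadget. At the $j$-th visit the input-curve waits, and the center moves through $q_j'$ to its next waiting point. Since balls are convex, this matching has width at most $1$. ∎

For subset coresets, the obstruction persists up to a sharp threshold for the error.

**Proposition 11.** *Every input has a subset $2/3$-coreset of size at most $k+1$. If $d\ge2$, $l,m\ge5$ and $\varepsilon<2/3$, then for every $n$ there is an input of $n$ curves of which no proper subset is an $\varepsilon$-coreset.*

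*Proof.* The first claim is the standard argument of Gonzalez [14]. For $n>k+1$, farthest-first traversal yields a set $S$ of $k+1$ curves and a number $D$ such that these curves are pairwise at least $D$ apart and every input-curve is within $D$ of $S$. Then $\operatorname{cost}(S,C)\ge D/2$, so $\operatorname{cost}(T,C)\le\operatorname{cost}(S,C)+D\le3\operatorname{cost}(S,C)$.

For the second claim, let $f_i(x)=\max\{0,1-|x-2Bi|/B\}$ on $[0,2B(n+1)]$, for $1\le i\le n$. Let $\tau_i$ be the graph of $2f_i-1$ and $c_i$ the graph of $-2f_i$. The vertical matching gives $d_F(\tau_j,c_i)\le1$ for $j\ne i$. The distance from the apex of $\tau_i$ to $c_i$ tends to $3$ as $B\to\infty$. For large $B$, the center-set $\{c_i\}$ therefore forces $\tau_i$ into the coreset. ∎

## 3.2 An ε-coreset Construction for Polygonal Curves

A *scale* is a number $R=2^ir$ with $i\in\mathbb Z$ and $1\le2^i\le6/\varepsilon$. Fix a cluster $T_\gamma$ and a scale $R$, and put
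$$w=6lR,\qquad W=10w,\qquad\eta=\varepsilon R/56.$$
Call $c\in\Delta_l$ *relevant* if $d_F(c,\gamma)\le R$. By (2), $\tau[u,v]$ is within $R$ of $\gamma[h(u),h(v)]$. Lemma 7 thus gives, for all $\tau\in T_\gamma$ and $\alpha\in\Delta_l$,
$$d_F(\tau[u,v],\alpha)\le2R\quad\Longrightarrow\quad|h(v)-h(u)-\operatorname{len}(\alpha)|\le w.\tag{4}$$

A test measures how well a short curve fits an input-curve at a prescribed place.

**Definition 12** (tests). A *position* is a number $a\in\{0,W,2W,\dots\}$ with $a\le L+w$. A *test* is a triple $\varphi=(a,\sigma,f)$ of a position, a curve $\sigma\in\Delta_l$ and a flag $f\in\{0,1\}$. Its value on $\tau\in T_\gamma$ is
$$g_\varphi(\tau)=\min d_F(\tau[u,v],\sigma).$$
The minimum ranges over all $0\le u\le v\le1$ with $|h(u)-a|\le w$, subject to $u=0$ if $a=0$ and to $v=1$ if $f=1$.

Put $o_a=\gamma(\min\{a,L\})$. The test is a *grid test* if $\sigma$ has its vertices in $o_a+(\eta/\sqrt d)\mathbb Z^d$, starts within $2w$ of $o_a$, and has length at most $lW+w$. Let $\Phi$ be the set of grid tests.

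There are $O(\varepsilon^{-dl})$ grid tests per position. By (1),
$$|\Phi|=O\big((1+\lambda r/R)\,\varepsilon^{-dl}\big).\tag{5}$$

**Definition 13** (pieces). Let $c$ be relevant. A block $[iW,(i+1)W]\subseteq[0,\operatorname{len}(c)]$ with $i\ge1$ is *straight* if $c$ has no vertex in its interior. Let $a_1<\dots<a_p$ be the left ends of the straight blocks, where possibly $p=0$, and put $a_0=0$. The *pieces* of $c$ are
$$\big(a_j,\ c[a_j,a_{j+1}+W],\ 0\big)\quad\text{for }0\le j<p,\qquad\text{and}\qquad\big(a_p,\ c[a_p,\operatorname{len}(c)],\ 1\big).$$

Consecutive pieces overlap in one straight block. Lemma 15 below confirms that pieces are tests.

> **Algorithm 1.** For every cluster $T_\gamma$ and every scale $R$:
>
> 1. For all $\varphi\in\Phi$ and $\tau\in T_\gamma$, compute a number $\hat g_\varphi(\tau)$ within $\eta$ of $\min\{g_\varphi(\tau),3R\}$.
> 2. For every $(\varphi_1,\dots,\varphi_k)\in\Phi^k$, select a curve $\tau\in T_\gamma$ that maximizes $\min_j\hat g_{\varphi_j}(\tau)$.
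>
> Return the set $S$ of selected curves.

### Correctness Analysis of Algorithm 1

*Proof of Theorem 1 (size and correctness).* Summing $|\Phi|^k$ over clusters and scales and using (5), we get
$$|S|=O\big((\lambda^k+\log(1/\varepsilon))\,\varepsilon^{-dlk}\big).$$

Let $C$ be a center-set and $K=\operatorname{cost}(T,C)$. Let $\tau^*\in T_\gamma$ satisfy $d_F(\tau^*,C)=K$. The set $S$ meets $T_\gamma$, so we are done if the first alternative of Lemma 14 holds. Otherwise take the scale given by that lemma. List the relevant centers of $C$ as $c_1,\dots,c_k$, with repetitions if necessary.

By Lemma 16, each $c_j$ has a piece $\psi_j$ with $g_{\psi_j}(\tau^*)\ge K$. For every $\tau\in T_\gamma$ the same lemma gives
$$g_{\psi_j}(\tau)\le d_F(\tau,c_j)\le2R.$$
Let $\varphi_j$ be the rounding of $\psi_j$ from Lemma 15. Then $|\hat g_{\varphi_j}-g_{\psi_j}|\le2\eta$ on $T_\gamma$. So the curve $\tau$ selected for $(\varphi_1,\dots,\varphi_k)$ satisfies, for every $j$,
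$$d_F(\tau,c_j)\ \ge\ \hat g_{\varphi_j}(\tau)-2\eta\ \ge\ \min_i\hat g_{\varphi_i}(\tau^*)-2\eta\ \ge\ K-4\eta\ \ge\ (1-\varepsilon)K.$$
The other centers are farther than $K$ from $\tau$. Hence $\operatorname{cost}(S,C)\ge(1-\varepsilon)K$. ∎

**Deferred lemmas.**

**Lemma 14.** *Let $K=\operatorname{cost}(T,C)=d_F(\tau^*,C)$ with $\tau^*\in T_\gamma$. At least one of the following holds.*

1. *Every $\tau\in T_\gamma$ has $d_F(\tau,C)\ge(1-\varepsilon)K$.*
2. *There is a scale $R>K$ with $4\eta\le\varepsilon K$ at which every center of $C$ that is not relevant is farther than $K$ from all curves of $T_\gamma$. In particular, some center is relevant.*

*Proof.* The cluster has diameter at most $2r$, so the first alternative holds if $K\ge2r/\varepsilon$. Otherwise let $R=2^ir$ be minimal with $R\ge K+r$. Since $r\le6K$, we have $R\le2(K+r)\le\min\{14K,6r/\varepsilon\}$. So $R$ is a scale, and $4\eta=\varepsilon R/14\le\varepsilon K$. A center that is not relevant is farther than $R-r\ge K$ from every curve of $T_\gamma$. ∎

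**Lemma 15** (rounding). *Let $\psi=(a,\sigma,f)$ be a piece of a relevant curve $c$. Then $a$ is a position, $\operatorname{len}(\sigma)\le lW$, and $\|c(a)-o_a\|\le(2l+1)R$. There is a grid test $\varphi=(a,\sigma',f)$ with $d_F(\sigma,\sigma')\le\eta$, and hence with $|g_\varphi-g_\psi|\le\eta$.*

*Proof.* Apart from a first and a last stretch of length at most $W$ each, the piece consists of blocks that contain an inner vertex of $c$ in their interior. There are at most $l-2$ such blocks, so $\operatorname{len}(\sigma)\le lW$.

An optimal matching of $c$ and $\gamma$ matches $a$ to some $x\in[0,L]$. Lemma 7, applied to the two prefixes, gives $|x-a|\le2lR$. Hence $a\le L+w$ and $\|c(a)-o_a\|\le R+2lR$.

Round each vertex of $\sigma$ to a nearest grid point. This moves it by at most $\eta$ and increases the length by at most $2l\eta\le w$. The result is a grid test. ∎

The next lemma is the key step. It shows that the pieces can be matched independently of each other, without any loss.

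**Lemma 16** (locality). *For every relevant $c$ and every $\tau\in T_\gamma$,*
$$d_F(\tau,c)=\max\{g_\psi(\tau):\psi\text{ is a piece of }c\}.$$

*Proof.* Let $\rho$ be the maximum on the right. An optimal matching of $\tau$ and $c$ has width at most $2R$. By (4), each of its points $(t,y)$ satisfies $|h(t)-y|\le w$. Restricting it to a piece therefore yields an admissible subcurve in Definition 12. For the first piece we start at $(0,0)$, and for the last we end at $(1,\operatorname{len}(c))$. Thus $\rho\le d_F(\tau,c)\le2R$.

For the converse, call $(t,y)$ *free* if $\|\tau(t)-c(y)\|\le\rho$. We regard $t$ as the horizontal coordinate and $y$ as the height. The $j$-th piece provides a monotone path $P_j$ of free points that spans the heights of this piece. The path $P_0$ starts at $(0,0)$, and $P_p$ ends at $(1,\operatorname{len}(c))$.

The path $P_j$ starts at a point $(u,a_j)$ with $|h(u)-a_j|\le w$. By (4), all its points satisfy $|h(t)-y|\le2w$. Since $h$ is non-decreasing, any two points $(t,y)$ and $(t',y')$ on any of the paths satisfy
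$$y\ge y'+5w\quad\Longrightarrow\quad t>t'.\tag{6}$$

Fix $1\le j\le p$. Both $P_{j-1}$ and $P_j$ cross the strip of heights $[a_j,a_j+10w]$. On this interval $c$ is affine, so the free points of the strip on any vertical line form an interval. Let $y^*=a_j+5w$, and pick points $(t_1,y^*)\in P_{j-1}$ and $(t_2,y^*)\in P_j$. We construct a free monotone bridge from $(t_1,y^*)$ to $P_j$.

**Case 1: $t_2<t_1$.** By (6), $P_j$ reaches height $y^*+5w$ only to the right of $t_1$. So it contains a point $(t_1,y)$ with $y^*\le y\le y^*+5w$. The vertical segment from $(t_1,y^*)$ to this point is free.

**Case 2: $t_1\le t_2$.** The path $P_{j-1}$ ends at height $y^*+5w$, hence to the right of $t_2$ by (6). The path $P_j$ starts at height $y^*-5w$, hence to the left of $t_1$. So for each $t\in[t_1,t_2]$, the vertical line at $t$ meets $P_{j-1}$ at a height in $[y^*,y^*+5w]$ and meets $P_j$ at a height in $[y^*-5w,y^*]$. The point $(t,y^*)$ lies between these two free points. Thus the horizontal segment from $(t_1,y^*)$ to $(t_2,y^*)$ is free.

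The $j$-th bridge reaches $P_j$ at height at most $a_j+10w$. For $j<p$, the next bridge leaves $P_j$ at the greater height $a_{j+1}+5w$. Following paths and bridges alternately therefore gives a matching of $\tau$ and $c$ of width at most $\rho$. ∎

### Time Complexity Analysis of Algorithm 1

The clusters and the maps $h_\tau$ are computed in time $O(nm\log m+m^3\log m)$. The admissible starting parameters of a test form an interval. So the remark after Theorem 5 decides $g_\varphi(\tau)\le\rho$ in time $O(m)$, and bisection on $[0,3R]$ yields $\hat g_\varphi(\tau)$ in time $O(m\log(2/\varepsilon))$. Step 2 takes time $O(|T_\gamma|)$ per tuple. Summing over clusters and scales gives $O(nms\log(2/\varepsilon))$. This completes the proof of Theorem 1.

## 3.3 An ε-coreset Construction for Curves of Small Complexity

> **Algorithm 2.** Scan the input. Keep a curve if its distance from every curve kept so far exceeds $\varepsilon r/6$.

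The gain over a grid comes from the analysis. A vertex that is far from both of its neighbors can slide a long way along $\gamma$ without changing the curve much. As a result, it takes two vertices to produce one factor $\lambda$.

### Correctness and Time Complexity Analysis of Algorithm 2

*Proof of Theorem 2.* Every input-curve is within $\varepsilon r/6\le\varepsilon\operatorname{opt}(T)$ of a kept curve. By the triangle inequality, the kept curves form an $\varepsilon$-coreset.

Apply Lemma 17 to each cluster with $R=r$, $\Lambda=3l\lambda$ and $\theta=\varepsilon/(48m)$. At most one curve per class is kept, which gives the size bound. The scan computes $O(ns)$ distances, each in constant time because $m$ is fixed. ∎

**Lemma 17.** *Fix $m\ge2$ and $0<\theta\le1/8$. Let $\gamma\in\Delta_l$ have length at most $\Lambda R$, where $\Lambda\ge2$. The curves of $\Delta_m$ within distance $R$ of $\gamma$ can be partitioned into $O(\Lambda^{\lfloor m/2\rfloor-1}\log^{m+l}\Lambda)$ classes of diameter at most $8m\theta R$.*

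*Proof.* Scale so that $R=1$. For each such curve $\tau$, fix a matching with $\gamma$ of width at most $1$. Mark one point of the matching for each vertex of $\gamma$, using the two ends of the matching for the first and last vertex. Call these marks *anchors*. Also mark one point for each of the at most $m-2$ inner vertices of $\tau$, and call these marks *movable*.

List the marks in order as $(t_i,x_i)$, and put $v_i=\tau(t_i)-\gamma(x_i)$. Then $\|v_i\|\le1$. The *lift* of $\tau$ is the polygonal curve in $\mathbb R\times\mathbb R^d$ with vertices $(x_i,v_i)$. The map $(x,v)\mapsto\gamma(x)+v$ sends the lift to $\tau$, and it is $1$-Lipschitz for the norm $|x|+\|v\|$. It therefore suffices to compare lifts in this norm.

Let $G_i$ be the smallest power of two that is at least $\max\{1,x_{i+1}-x_i\}$. For a movable mark put $\mu_i=\min\{G_{i-1},G_i\}$. The class of $\tau$ is determined by the following data:

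- the pattern of anchors and movable marks, and all numbers $G_i$;
- the cell of each $v_i$ in a fixed grid with cells of diameter $\theta$;
- the integer $\lfloor x_i/(\theta\mu_i)\rfloor$ for each movable mark.

*Diameter.* We transform one lift into another of the same class. First replace all $v_i$, and all movable $x_i$ with $\mu_i=1$. This changes the lift by at most $2\theta$.

Then replace the remaining movable $x_i$, one at a time. A gap between consecutive marks with rounded size $G\ge2$ initially exceeds $G/2$, and each of its ends moves by at most $\theta G$. So both gaps next to $x_i$ stay at least $\mu_i/4$. The two edges at this vertex thus form the graph of an $(8/\mu_i)$-Lipschitz function on $[x_{i-1},x_{i+1}]$. Replacing $x_i$ composes this function with a map that moves points by at most $\theta\mu_i$. This changes the lift by at most $8\theta$. The total change is at most $8m\theta$.

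*Number of classes.* The first two items can be chosen in $O(\log^{m+l}\Lambda)$ ways. Fix them. Consider the $q$ movable marks between two consecutive anchors, with rounded gaps $G_0,\dots,G_q$, and let $G_j$ be the largest of these.

We choose the integers in the third item by working from both anchors towards gap $j$. After crossing a gap of rounded size $G$, the next $x_i$ is confined to an interval of length $2G$. This leaves $O(G/\mu_i)$ choices. In total there are $O(Q)$ choices, where
$$Q=\prod_{i\ne j}G_i\Big/\prod_{i=1}^q\min\{G_{i-1},G_i\}.$$
Counting powers of two gives
$$\log_2Q=\sum_{e=1}^{\log_2G_j}\Big(\#\{i:G_i\ge2^e\}-\#\{i:G_{i-1},G_i\ge2^e\}-1\Big).$$
Each summand is one less than the number of maximal runs of indices with $G_i\ge2^e$. It is therefore at most $\lfloor q/2\rfloor$, and $Q\le(2\Lambda)^{\lfloor q/2\rfloor}$. The values of $q$ sum to at most $m-2$, which proves the bound. ∎

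Applied to centers, this lemma shows that $l\ge4$ is needed for a lower bound polynomial in $\lambda$.

**Corollary 18.** *For $l\le3$ and fixed $\varepsilon$, every input has a subset $\varepsilon$-coreset of size $O(\log^{2lk}(2\lambda))$, independent of $m$.*

*Proof.* For each cluster and scale, Lemma 17 with $m=l$ partitions the relevant curves into $O(\log^{2l}(2\lambda))$ classes of diameter at most $\eta$. For every $k$-tuple of class representatives, select a curve of the cluster that is farthest from the tuple. Replacing the relevant centers by their representatives and back loses at most $2\eta$. The claim follows from Lemma 14. ∎

## 3.4 An ε-coreset Construction for Time Series

Let $d=1$, and keep the notation of Section 3.2. In the plane, two small detours at the same site can reinforce each other. On the line they cannot, and this allows us to discard most tests.

For a position $a$ let $J_a=[a-W,\,a+(l+1)W]$. Any real number is within $w$ of $J_a$ for at most $l+3$ positions $a$. Call $a$ *singular* if $J_a$ contains the parameter of a vertex of $\gamma$, and *regular* otherwise. There are $O(1)$ singular positions.

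For regular $a$, we have $J_a\subset[0,L]$, and $\gamma$ has constant slope $s_a\in\{\pm1\}$ on $J_a$. Define the *backtrack* of a curve $\alpha$ by
$$b_a(\alpha)=\tfrac12\max_{t\le t'}\,s_a\big(\alpha(t)-\alpha(t')\big).$$
This function is $1$-Lipschitz with respect to $d_F$. Let $\tau_a$ be the subcurve of $\tau\in T_\gamma$ on $h^{-1}(J_a)$. Fix one parameter $t$ for each vertex of $\tau$, and say that the vertex *lies over* $h(t)$.

Given a threshold $\rho$, a regular position $a$ is *rough* if $b_a(\tau_a)>\rho$ for some $\tau\in T_\gamma$. Such a curve is a *witness* for $a$. The other regular positions are *smooth*. Let $\Psi$ consist of all grid tests at singular or rough positions, together with the grid tests $(a,\sigma,f)$ at smooth positions that have $b_a(\sigma)>\rho$. Put
$$A_\tau=\{\varphi\in\Psi:g_\varphi(\tau)\le\rho\},\qquad\kappa=kl(l+3).$$

> **Algorithm 3.** For every cluster $T_\gamma$, every scale $R$ and every multiple $\rho\in[0,R]$ of $\eta$:
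>
> 1. If there are more than $\kappa$ rough positions, select a witness for each of $\kappa+1$ of them.
> 2. Otherwise call Branch$(\emptyset)$.
>
> Return the set of selected curves.
>
> **Branch$(B)$.** If no $\tau\in T_\gamma$ has $A_\tau\cap B=\emptyset$, stop. Otherwise select one such $\tau$. If $|B|<k$, call Branch$(B\cup\{\varphi\})$ for every $\varphi\in A_\tau$.

### Correctness Analysis of Algorithm 3

*Proof of Theorem 4 (size, correctness and lower bound).*

*Size.* In step 2 there are $O(1)$ singular or rough positions. By Lemma 19(i), $A_\tau$ contains a test at a smooth position $a$ only if a vertex of $\tau$ lies over $J_a$. Hence $|A_\tau|=O(m\varepsilon^{-l})$, and the recursion makes $O(m^k\varepsilon^{-lk})$ calls. There are $O(\varepsilon^{-1}\log(2/\varepsilon))$ choices of cluster, scale and threshold.

*Correctness.* Let $C$, $K$ and $\tau^*$ be as in Lemma 14. A curve is selected from every cluster, so we may assume the second alternative and take its scale. Let $\rho$ be the largest multiple of $\eta$ with $\rho+\eta<K$. Then $0\le K-2\eta\le\rho<R$.

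Suppose step 1 applies. The centers have at most $kl$ vertices in total. So for one of the $\kappa+1$ chosen positions $a$, no center has a vertex whose parameter is within $w$ of $J_a$. By Lemma 19(ii), the witness for $a$ is farther than $\rho\ge(1-\varepsilon)K$ from all of $C$.

Suppose step 2 applies. By Lemma 16, each relevant $c\in C$ has a piece $\psi_c=(a,\sigma,f)$ with $g_{\psi_c}(\tau^*)\ge K>\rho+\eta$. Its rounding $\varphi_c=(a,\sigma',f)$ satisfies $g_{\varphi_c}(\tau^*)>\rho$. If $a$ is smooth, then $b_a(\tau_a^*)\le\rho$. Lemma 19(iii) then forces $b_a(\sigma)>\rho+\eta$, and so $b_a(\sigma')>\rho$. Thus $\varphi_c\in\Psi$ in every case.

The set $B^*$ of these at most $k$ tests is disjoint from $A_{\tau^*}$. So every call Branch$(B)$ with $B\subseteq B^*$ selects some curve $\tau$. Either $A_\tau\cap B^*=\emptyset$, or the call recurses on a larger subset of $B^*$. Hence some selected curve $\tau$ has $A_\tau\cap B^*=\emptyset$. For every relevant $c\in C$ it satisfies
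$$d_F(\tau,c)\ge g_{\varphi_c}(\tau)-\eta>\rho-\eta\ge K-3\eta\ge(1-\varepsilon)K.$$
The other centers are farther than $K$ from $\tau$.

*Lower bound.* Use the base of Section 3.1 with $k$ zones of $M=\lfloor(m-2)/(2k)\rfloor+1$ sites. For $x\in\{1,\dots,M\}^k$, let $\tau_x$ have the vertices $z+1,z-1$ at every site $z$ *except* the $k$ sites selected by $x$. This curve has $2k(M-1)+2\le m$ vertices. For each selected site $z$, let $C_x$ contain the base with the two additional vertices $z+2,z-2$.

The curve $\tau_x$ crosses each selected site only once, so $d_F(\tau_x,C_x)\ge2$. For $y\ne x$, the curve $\tau_y$ turns back at some site $z$ selected by $x$. Match its vertices $z\pm1$ to the vertices $z\pm2$ of the corresponding center, and let that center wait at each other site. This gives $d_F(\tau_y,C_x)\le1$. For $\varepsilon<1/2$, a subset coreset must therefore contain all $M^k=\Omega(m^k)$ curves. ∎

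**Deferred lemmas.**

**Lemma 19.** *Let $a$ be regular, $\tau\in T_\gamma$ and $0\le\rho\le R$.*

- *(i) If no vertex of $\tau$ lies over $J_a$, then $b_a(\tau_a)=0$, and every grid test $\varphi=(a,\sigma,f)$ with $g_\varphi(\tau)\le\rho$ has $b_a(\sigma)\le\rho$.*
- *(ii) If $c\in\Delta_l$ has no vertex whose parameter is within $w$ of $J_a$, and $d_F(\tau,c)\le\rho$, then $b_a(\tau_a)\le\rho$.*
- *(iii) If $\psi=(a,\sigma,f)$ is a piece of a relevant curve $c$, and both $b_a(\tau_a)$ and $b_a(\sigma)$ are at most $\rho$, then $g_\psi(\tau)\le\rho$.*

*Proof.* Apply an isometry of the line so that $\gamma(x)=x$ on $J_a$. By (2), $\tau_a$ starts at a value at most $a-W+R$ and ends at a value at least $a+(l+1)W-R$.

(i) The curve $\tau_a$ lies on a single edge and ends above its start. So it is non-decreasing. Let $\tau[u,v]$ attain $g_\varphi(\tau)$. Then $h(u)\ge a-w$, and (4) gives $h(v)\le a+lW+3w$. Hence $\tau[u,v]$ is a subcurve of $\tau_a$ and has backtrack $0$. It follows that $b_a(\sigma)\le\rho$.

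(ii) By (4), an optimal matching assigns to $\tau_a$ a subcurve of $c$ whose parameters are within $w$ of $J_a$. This subcurve lies on a single edge. Its endpoints are within $R$ of those of $\tau_a$, so it is increasing. Hence $b_a(\tau_a)\le\rho$.

(iii) Regularity gives $a>0$. It also gives $f=0$: otherwise Lemmas 7 and 15 would yield $L\le\operatorname{len}(c)+w\le a+lW+w$, contradicting $J_a\subset[0,L]$.

By Lemma 15, $|c(a)-a|\le(2l+1)R\le w$. So all values of $\sigma$ lie in $[a-w-2R,\ a+w+lW]$. Extend $\tau_a$ and $\sigma$ at both ends by increasing segments, so that both run from $-Z$ to $Z$ for a large $Z$. Their backtracks do not increase. By Lemma 20, the extended curves have a matching of width at most $\rho$.

The subcurve matched to $\sigma$ has its values in $[a-w-3R,\ a+w+lW+R]$. It therefore avoids the two added segments, and is a subcurve $\tau[u,v]$ of $\tau_a$. Finally,
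$$|h(u)-a|\le|h(u)-\tau(u)|+|\tau(u)-c(a)|+|c(a)-a|\le(2l+3)R\le w.$$
So this subcurve is admissible, and $g_\psi(\tau)\le\rho$. ∎

**Lemma 20** (cf. [4]). *Let two polygonal curves with values in $[-Z,Z]$ run from $-Z$ to $Z$. If neither ever drops more than $2\rho$ below an earlier value, then their Fréchet distance is at most $\rho$.*

*Proof.* Continue both curves by a ray to $+\infty$, and fix $\theta>0$. We maintain the invariant that both curves are at a common value $x$, and that neither goes below $x-\rho$ later. It holds initially with $x=-Z$.

To advance one curve, let $t_0$ be the last time, from now on, at which its value is at most $x+\theta-\rho$. If there is no such time, let $t_0$ be the current time. Move the curve to the first time at or after $t_0$ at which its value is $x+\theta$. Up to $t_0$ its values are at most $x+\theta+\rho$, by the bound on drops. So the whole move stays in $[x-\rho,\ x+\theta+\rho]$. Afterwards the curve never goes below $x+\theta-\rho$.

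Advance the first curve while the second waits at $x$. Then advance the second while the first waits at $x+\theta$. This restores the invariant at $x+\theta$, with width at most $\rho+\theta$. Repeat until $x>Z$. Applying the $1$-Lipschitz map $\min\{\cdot,Z\}$ to both curves gives a matching of the original curves of width at most $\rho+\theta$. Now let $\theta\to0$. ∎

### Time Complexity Analysis of Algorithm 3

Fix a cluster, a scale and a threshold. By Lemma 19(i), a curve can be a witness only at the $O(m)$ positions $a$ for which one of its vertices lies over $J_a$. These positions are found with the floor function, and each is checked in time $O(m)$. We stop once $\kappa+1$ rough positions are known.

In step 2, computing one set $A_\tau$ takes $O(m\varepsilon^{-l})$ decisions of cost $O(m)$ each. A call of Branch evaluates at most $k$ tests on each curve and takes time $O(nm)$. Together with Theorem 9, the total is $O(nms+m^3\log m)$. This completes the proof of Theorem 4.

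# 4 Discussion

The construction in [18] has two restrictions: its size is exponential in $m$, and it needs short edges. The first can be removed entirely. The second reflects a real obstruction in dimension at least two, and for $l\ge5$ we have determined its exact exponent, $\min\{k,\lfloor m/2\rfloor-1\}$. The obstruction disappears on the line, and it is at most polylogarithmic for $l\le3$.

Some gaps remain. For large $m$, the exponent of $1/\varepsilon$ lies between $(d(l-5)-1)k$ and $dlk$, and we have not found its exact value. For $m<kl$, which includes line segments unless $k=1$ and $l=2$, the exponent $dm$ of $1/\varepsilon$ in [18] is smaller than ours. For $l=4$ and $m<3k+2$ we have not determined the exponent of $\lambda$. The lower bound for time series is proved only for subset coresets.

Finally, all our lower bounds use that a coreset must preserve the cost of every center-set. They leave open whether much smaller summaries exist when only near-optimal solutions have to be preserved.
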